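\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,cite,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\finproof}{\hfill$\blacksquare$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\title{\LARGE\bf Online estimation of Hilbert-Schmidt operators beyond strong dissipativity, with application to hidden kernels of neural fields}
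\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive observer of Brivadis, Chaillet and Auriol estimates Hilbert-Schmidt operators in a weighted norm, provided that the unmeasured dynamics is known and strongly dissipative and that the trajectory is persistently exciting. A moving-horizon observer is proposed that converges in the unweighted norm under weaker conditions, which allow the unmeasured dynamics to be non-contracting and partly unknown. These conditions are verified for neural fields with analytic sigmoids and inputs acting on all sites. If every unmeasured site has a synaptic path to the measured population, and if the kernels of the unmeasured equation lie in a known countable union of compact sets, then the unmeasured state and all four kernels are recovered, however large the kernels are. This holds for a generic periodic input, and for an explicit probing signal of arbitrarily small amplitude. Sites with no such path cannot be identified by any method.
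\end{abstract}

\section{Introduction}

When only part of the state of a system is measured, the signals multiplying its unknown parameters are themselves unknown. In \cite{BCA22}, Brivadis, Chaillet and Auriol overcome this difficulty, for a class of infinite-dimensional systems, by assuming that the unmeasured (or \emph{hidden}) subsystem is known and strongly dissipative. An open-loop copy of that subsystem then converges to the hidden state. Their main theorem states that, under persistence of excitation with respect to an operator $P$, a gradient law recovers the operators of the measured equation in a norm weighted by $P$. For a neural field with kernels $w_{ij}$, where population $1$ is hidden, this requires $w_{11}$ and $w_{12}$ to be known and $w_{11}$ to be small. The extension to delayed fields \cite{BCA23} keeps both requirements. Moreover, the excitation hypothesis bears on the trajectory, and obtaining it from the input is left open in \cite{BCA22}.

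In this paper, we remove these requirements. Theorem~\ref{th:main} gives an observer that converges in the Hilbert-Schmidt norm under two conditions that involve no contraction, and that follow from the hypotheses used in \cite{BCA22} (Proposition~\ref{prop:old}). Most of the work lies in Theorem~\ref{th:nf}, which establishes these conditions for neural fields from assumptions on the input and on the support of the kernel. The outcome for neural fields is as follows.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
 & \cite{BCA22} & Theorem~\ref{th:nf}(ii)\\
\hline
Hidden population & contracting & connected to the measured one\\
$w_{11}$, $w_{12}$ & known & estimated, in a $\sigma$-compact class\\
Excitation & assumed on the trajectory & generic periodic or explicit input\\
Kernel convergence & weighted by $P$ & in $L^2$\\
\hline
\end{tabular}
\end{center}
The connection may pass through any number of hidden sites, and it is necessary. In exchange, Theorem~\ref{th:nf} needs an analytic sigmoid and an input that reaches the hidden sites. In addition, our observer solves an optimization problem instead of a differential equation.

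The closest result without contraction that we know of is due to Annabi, Pomet, Prandi and Sacchelli \cite{APPS26}. It concerns finite-dimensional networks and uses inputs large enough to saturate the activation. The state is then recovered by high-gain feedback, for a left-invertible output matrix. Here the inputs are open-loop and may be small, and the coupling to the measured population may have rank one.

Several of our tools have classical antecedents. Moving-horizon estimation of states and parameters is well developed in finite dimension \cite{MM95,SM23}, and the selection of a minimum-norm solution within a tolerance comes from regularization theory \cite{EHN96}. Albertini and Sontag \cite{AS93,AS94} used input switchings and the nonlinearity of the activation to prove identifiability and observability of finite recurrent networks; our connectivity condition is a continuum counterpart of their coordinate-subspace condition. Obtaining extra outputs from a fast probe is the idea of signal injection \cite{CJMMR16}. Genericity of universal inputs for finite-dimensional analytic systems is due to Sussmann \cite{Sus79}.

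\paragraph*{Notation}
Hilbert spaces are real and separable. We write $\|\cdot\|$ for their norms and for operator norms. The space of Hilbert-Schmidt operators from $Z$ to $Y$ is $\LL_2(Z,Y)$, with norm $\|\cdot\|_2$, and $\LL_2(Z)=\LL_2(Z,Z)$. Weak convergence is denoted by $\rightharpoonup$. A bounded function, such as an indicator $\one_E$, is identified with the corresponding multiplication operator. Primes never denote derivatives: the $k$-th derivative of $\sigma$ is $\sigma^{(k)}$.

\section{Problem statement}

\subsection{Functional setting}

Let $X$ and $Y$ be Hilbert spaces and $Z=X\times Y$. We study the system
\begin{equation}\label{eq:syst}
\left\{
\begin{aligned}
&\dot x=A_1(x)+\psi(y)+C\phi(x,y)+u_1\\
&\dot y=A_2(y)+B\phi(x,y)+u_2,
\end{aligned}
\right.
\qquad \phi(x,y)=(\phi_1(x),\phi_2(y))\in Z,
\end{equation}
where $B\in\LL_2(Z,Y)$ and $C\in\LL_2(Z,X)$. The operators $A_1$, $A_2$ are single-valued and $m$-dissipative, the maps $\psi$, $\phi_1$, $\phi_2$ are Lipschitz on bounded sets, and $u=(u_1,u_2)$ is locally integrable. The system of \cite{BCA22} is the case $C=0$, with $B=(B_1\ B_2)$. Since $C$ can be large, the hidden dynamics need not be dissipative.

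Throughout, $(x,y)$ is a given strong solution on $\R_+$: it is locally absolutely continuous and satisfies \eqref{eq:syst} almost everywhere.

\subsection{Problem formulation}

\begin{problem}\label{pb}
Given $A_1$, $A_2$, $\psi$ and $\phi$, use the past of $u$ and $y$ to build estimates of $x(t)$, $B$ and $C$ whose errors tend to zero in norm.
\end{problem}

\begin{assumption}[Prior information]\label{ass:prior}
We know compact sets $\CC_1\subset\CC_2\subset\cdots$ of $\LL_2(Z,X)$ whose union contains $C$. A signal $x^\flat$ such that $x-x^\flat$ is bounded is available online.
\end{assumption}

No bound on $B$, $C$ or $x-x^\flat$ has to be known. If $C$ is known, take $\CC_j=\{C\}$. If $x$ is bounded, take $x^\flat=0$. If $C=0$, any solution of the first equation of \eqref{eq:syst} can serve as $x^\flat$, by dissipativity.

\begin{definition}[Candidates]
A candidate on a compact interval $J\subset\R_+$ is a triple $(x',C',B')$, where $x':J\to X$ is absolutely continuous and almost everywhere in the domain of $A_1$, $C'\in\LL_2(Z,X)$ and $B'\in\LL_2(Z,Y)$. It has level $j\in\{1,2,\dots\}$ if
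\[
C'\in\CC_j,\qquad \|B'\|_2\le j,\qquad \sup_J\|x'-x^\flat\|\le j.
\]
Its defect is the larger of the two numbers
\begin{gather*}
\operatorname*{ess\,sup}_J\big\|\dot x'-A_1(x')-\psi(y)-C'\phi(x',y)-u_1\big\|,\\
\sup_{a,b\in J,\ 0\le b-a\le1}\Big\|y(b)-y(a)-\int_a^b\big(A_2(y)+B'\phi(x',y)+u_2\big)\dd s\Big\|.
\end{gather*}
\end{definition}

The defect is computed from the data without differentiating $y$. By \eqref{eq:syst}, the norm in the second line equals $\|\int_a^b(B'\phi(x',y)-B\phi(x,y))\dd s\|$.

\begin{definition}[Detectable and informative solutions]\label{def:test}
A test sequence is a sequence of candidates $(x_k,C_k,B_k)$ on intervals $[t_k-T_k,t_k]$, all of one level, with defects $\delta_k\to0$, $T_k\to+\infty$ and $t_k-T_k\to+\infty$. The solution $(x,y)$ is
\begin{itemize}
\item detectable if $x_k(t_k)-x(t_k)\to0$ for every test sequence;
\item informative if $\|C_k-C\|_2\to0$ and $B_k\rightharpoonup B$ for every test sequence.
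\end{itemize}
\end{definition}

If one of these properties fails, then the data have two explanations with vanishing defect that stay apart, and no estimate can approach both.

\section{Kernel reconstruction of neural fields}

\subsection{Neural fields}

Let $\Omega\subset\R^q$ be compact. The set of \emph{sites} $D=\Omega\times\{1,\dots,n\}$ records a position and a population type, and has finite measure. It is the disjoint union of a hidden part $D_1$ and a measured part $D_2$. Set $X=L^2(D_1)$ and $Y=L^2(D_2)$, seen as subspaces of $Z=L^2(D)$. The activity $z=(x,y)$ obeys
\begin{equation}\label{eq:nf}
\dot z=-z/\tau+WS(z)+u,\qquad (Wv)(\rho)=\int_Dw(\rho,r)v(r)\dd r,
\end{equation}
where $w\in L^2(D^2)$, the known time constant $\tau:D\to(0,+\infty)$ is measurable, bounded and bounded away from zero, and $S(z)(r)=\sigma(z(r))$. This is the model of \cite{BCA22}, with the kernel and the input divided by $\tau$. The four kernels $w_{ij}$ are the restrictions of $w$ to $D_i\times D_j$.

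\begin{assumption}[Analytic sigmoid]\label{ass:sig}
The function $\sigma:\R\to\R$ is real-analytic, bounded and nonconstant, and $0\le\sigma^{(1)}\le\ell$ for some $\ell>0$.
\end{assumption}

Examples are $\tanh$, $\arctan$, the logistic function and the error function. The sigmoid may depend on the population type, with no change in the proofs. The right-hand side of \eqref{eq:nf} is globally Lipschitz in $z$, so solutions exist and are unique in both time directions. They are bounded on $\R_+$ when $u$ is.

\subsection{Application}\label{sec:app}

Equation \eqref{eq:nf} has the form \eqref{eq:syst}, with $A_i=-1/\tau$, $\psi=0$, $\phi=S$, $C=\one_{D_1}W$ and $B=\one_{D_2}W$. We write $W=(C,B)$ and take $x^\flat=0$.

Assumption~\ref{ass:prior} is a mild regularity requirement on $w_{11}$ and $w_{12}$. For instance, let $D_1$ and $D_2$ consist of copies of a Lipschitz domain, and let $\CC_j$ be the union over $i\le j$ of the closed balls of radius $j$ in the Sobolev spaces $H^{1/i}(D_1\times D)$. These sets are compact in $L^2$, and they cover all kernels of class $H^s$ for some unknown $s>0$.

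The smallness of $w_{11}$ will be replaced by a condition on the support of $w$.

\begin{definition}[Visible sites]
Set $V_0=D_2$ and
\[
V_{i+1}=V_i\cup\Big\{r\in D:\ \int_{V_i}|w(\rho,r)|^2\dd\rho>0\Big\}.
\]
The visible set of $W$ is $V=\bigcup_iV_i$, and the invisible set is $I=D\setminus V$.
\end{definition}

Thus $V_i$ consists of the sites that reach the measured population through at most $i$ synapses. By construction, $w=0$ almost everywhere on $V\times I$, that is,
\begin{equation}\label{eq:closed}
\one_VW=\one_VW\one_V.
\end{equation}
Persistence of excitation will be replaced by conditions built on the following notion.

\begin{definition}[Rough inputs]
An input $u$ is rough on a nonempty open interval $J$ if it has one-sided limits in $Z$ at each point of $J$ and if, writing $\Delta u(t)=u(t^+)-u(t^-)$, the set $\{\lambda\Delta u(t):\lambda\in\R,\ t\in J'\}$ is dense in $Z$ for every nonempty open interval $J'\subset J$.
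\end{definition}

\begin{example}[A small probe]\label{ex:probe}
Fix a period $L$, a duration $L_0\in(0,L)$ and an amplitude $c>0$. Choose a countable family of functions $v$, with $\|v\|\le1$ and $|v|\le1$, whose multiples are dense in $Z$. Enumerate the pairs $(J_i,v_i)_{i\ge1}$ formed by an open subinterval of $(0,L_0)$ with rational endpoints and a member of this family. Pick distinct times $s_i\in J_i$, and define an $L$-periodic signal by
\begin{equation}\label{eq:probe}
p(t)=c\sum_{i\ge1}2^{-i}\,\one_{[s_i,L_0)}(t)\,v_i,\qquad 0\le t<L.
\end{equation}
The series converges uniformly and $\Delta p(s_i)=c2^{-i}v_i$. Hence $p$ is rough on $(0,L_0)$, and so is its sum with any continuous input. Moreover, $\|p(t)\|\le c$, $|p|\le c$, and the variation of $p$ per period is at most $2c$.
\end{example}

Finally, $\UU_L$ denotes the Banach space of $L$-periodic absolutely continuous inputs with values in $Z$, normed by $\sup\|u\|+\int_0^L\|\dot u\|\dd t$.

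\section{Online estimation of Hilbert-Schmidt operators}

\subsection{Observer design}\label{sec:obs}

Choose a horizon $T(t)\in[0,t/2]$ and a tolerance $\eps(t)>0$ such that $T(t)\to+\infty$ and $\eps(t)\to0$, at any rates. Let $J_t=[t-T(t),t]$, and let $\FF(t,j)$ be the set of candidates on $J_t$ of level $j$ and defect at most $\eps(t)$. Define
\[
\mu(t)=\inf\{j:\FF(t,j)\ne\emptyset\},\qquad \Lambda(t)=1+\sup_{s\in J_t}\mu(s).
\]
If $\Lambda(t)=+\infty$, set the estimates to zero. Otherwise, choose any $(x',C',B')\in\FF(t,\Lambda(t))$ for which $\|B'\|_2$ is within $\eps(t)$ of its infimum over that set, and put
\begin{equation}\label{eq:obs}
\hat x(t)=x'(t),\qquad \hat C(t)=C',\qquad \hat B(t)=B'.
\end{equation}
These estimates are causal. The use of the least level prevents the candidates from escaping to infinity. The margin in $\Lambda$ eventually makes the true solution admissible, and the minimization then turns weak convergence into norm convergence.

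\subsection{Main result}

\begin{theorem}[Observer convergence]\label{th:main}
Let Assumption~\ref{ass:prior} hold. If the solution $(x,y)$ is detectable, then the observer \eqref{eq:obs} satisfies
\[
\lim_{t\to+\infty}\|\hat x(t)-x(t)\|=0,
\]
and $\hat B(t)$, $\hat C(t)$ are bounded for large $t$. If the solution is also informative, then
\[
\lim_{t\to+\infty}\|\hat B(t)-B\|_2=0,\qquad \lim_{t\to+\infty}\|\hat C(t)-C\|_2=0.
\]
When $A_2$, $\psi$ and $\phi_2$ are globally Lipschitz on $Y$, the same holds if the defects are computed from a measurement $y+\nu$, where $\nu$ is measurable, locally bounded, and
\begin{equation}\label{eq:noise}
\sup_{J_t}\|\nu\|=o(\eps(t)).
\end{equation}
\end{theorem}

The next statement shows that the setting of \cite{BCA22} is a particular case.

\begin{proposition}[Strongly dissipative case]\label{prop:old}
Suppose that $C=0$, $\CC_j=\{0\}$, and $x^\flat$ solves the first equation of \eqref{eq:syst}. If, for some $\alpha>0$,
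\[
\langle A_1(x_1)-A_1(x_2),x_1-x_2\rangle\le-\alpha\|x_1-x_2\|^2
\]
on the domain of $A_1$, then the solution is detectable. Suppose in addition that $\phi_1$ is globally Lipschitz, that $g=\phi(x,y)$ is uniformly continuous, and that
\begin{equation}\label{eq:pe}
\int_t^{t+T_0}g(s)g(s)^*\dd s\ge\kappa P^2,\qquad\forall t\ge0,
\end{equation}
for some $T_0,\kappa>0$ and some bounded self-adjoint positive-definite $P$. Then the solution is informative.
\end{proposition}

The proof in \cite{BCA22} uses a bound on $\dot g$, which is stronger than uniform continuity; see also the footnote to \cite[Theorem~3.2]{BCA23}.

\subsection{Application to neural fields}

We first describe exactly what a single record of $y$ determines. This result needs no prior information on the kernels, and the record can be arbitrarily short.

\begin{theorem}[Identifiability]\label{th:id}
Let Assumption~\ref{ass:sig} hold. Let $z$ and $z'$ solve \eqref{eq:nf} on an interval $J$, with the same locally integrable input $u$ and with operators $W,W'\in\LL_2(Z)$. Let $V$ be the visible set of $W$.
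\begin{enumerate}
\item[(i)] If $\one_VW=\one_VW'$ and $\one_Vz=\one_Vz'$ at one time, then $\one_Vz=\one_Vz'$ on $J$. In particular, the measured activities coincide.
\item[(ii)] If $u$ is rough on an open interval $J_0\subset J$ and $\one_{D_2}z=\one_{D_2}z'$ on $J_0$, then $\one_VW=\one_VW'$, and $\one_Vz=\one_Vz'$ on $J$.
\end{enumerate}
\end{theorem}

The observer inherits this property for a much larger class of inputs.

\begin{theorem}[Neural fields estimation]\label{th:nf}
Let Assumption~\ref{ass:sig} hold, and fix the sets $\CC_j$. For each $L>0$ and each countable union $\WW$ of compact subsets of $\LL_2(Z)$, there is a dense $G_\delta$ set $\GG\subset\UU_L$ with the following property.

Let $W=(C,B)\in\LL_2(Z)$ with $C\in\bigcup_j\CC_j$. Let $u=u^\circ+e$, where $e$ is bounded and measurable, $\int_t^{t+1}\|e\|\dd s\to0$, and one of the following holds:
\begin{enumerate}
\item[(a)] $u^\circ=v+p$, where $v$ is uniformly continuous with relatively compact range in $Z$, and $p$ is any probe \eqref{eq:probe};
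\item[(b)] $u^\circ\in\GG$ and $W\in\WW$.
\end{enumerate}
Then, for every initial state, with exact measurements or under \eqref{eq:noise}, the observer \eqref{eq:obs} has the following properties as $t\to+\infty$.
\begin{enumerate}
\item[(i)] $\|\one_V(\hat x(t)-x(t))\|\to0$, $\|\one_V(\hat C(t)-C)\|_2\to0$ and $\hat B(t)\rightharpoonup B$.
\item[(ii)] If $I$ has measure zero, then the solution is detectable and informative, and
\begin{equation}\label{eq:full}
\|\hat x(t)-x(t)\|+\|\hat C(t)-C\|_2+\|\hat B(t)-B\|_2\to0.
\end{equation}
\item[(iii)] The conclusions of (ii) also hold if $C$ is known, that is, $\CC_j=\{C\}$, and
\begin{equation}\label{eq:small}
\ell\,\|\one_I\tau W\one_I\|<1.
\end{equation}
\end{enumerate}
\end{theorem}

The condition in (ii) is sharp. By Theorem~\ref{th:id}(i), $\one_IW$ and $\one_Iz(0)$ can be changed at will without affecting $y$, whatever the input.

Item (iii) concerns the problem posed in \cite{BCA22}, and allows arbitrary square-integrable kernels. In our normalization, the dissipativity condition of that paper reads $\ell\|\one_{D_1}\tau W\one_{D_1}\|<1$. Condition \eqref{eq:small} imposes it only on $I\subset D_1$, and is void if all sites are visible.

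In case (b), $\WW$ may be a single operator, or the set of all kernels of positive Sobolev regularity. In case (a), the amplitude $c$ and the duty cycle $L_0/L$ are arbitrarily small. The term $e$ allows the successive periods of $p$ to be mollified more and more finely, which gives explicit $C^\infty$ inputs.

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proofmain}

The sets $\FF(t,j)$ increase with $j$. Apart from this, we only use two properties, valid for each fixed $j$.
\begin{enumerate}
\item[(P1)] The members of $\FF(t,j)$ have level $j$, and their defects, computed from the exact $y$, tend to zero uniformly as $t\to+\infty$.
\item[(P2)] For all large $t$, if $C\in\CC_j$, $\|B\|_2\le j$ and $\sup_{J_t}\|x-x^\flat\|\le j-\frac12$, then $\FF(t,j)$ has a member whose third component is $B$.
\end{enumerate}
With exact data, (P1) holds by definition, and (P2) holds because $(x,C,B)$ has zero defect. In the noisy case, replacing $y$ by $y+\nu$ changes the defect of a candidate of level $j$ by at most $c_j\sup_{J_t}\|\nu\|$, where $c_j$ depends only on $j$, $\CC_j$ and the Lipschitz constants. So (P1) and (P2) follow from \eqref{eq:noise}.

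\subsubsection{Proof that $\hat x-x\to0$}

By Assumption~\ref{ass:prior} and (P2), there is $j_*$ such that $\mu(t)\le j_*$ for large $t$. Since $J_t\subset[t/2,t]$, we also have $\Lambda(t)\le j_*+1$ for large $t$. Hence $\hat B$ and $\hat C$ are eventually bounded, and by (P1),
\begin{equation}\label{eq:istest}
\text{the candidates selected at any large times $t_k\to+\infty$ form a test sequence.}
\end{equation}
This did not use detectability. If the solution is detectable, \eqref{eq:istest} gives $\hat x-x\to0$.

\subsubsection{Proof that $(\hat B,\hat C)\to(B,C)$}

Let the solution be also informative. By \eqref{eq:istest}, $\hat C\to C$ and $\hat B\rightharpoonup B$. We claim that, for all large $s$,
\begin{equation}\label{eq:level}
C\in\CC_{\mu(s)},\qquad \|B\|_2\le\mu(s),\qquad \|x(s)-x^\flat(s)\|\le\mu(s)+\tfrac12.
\end{equation}
Otherwise \eqref{eq:level} fails along a sequence $s_k\to+\infty$ on which $\mu$ has a constant value $j$. Choose $(x_k,C_k,B_k)\in\FF(s_k,j)$. This is a test sequence. Therefore $C=\lim C_k\in\CC_j$, $\|B\|_2\le\liminf\|B_k\|_2\le j$, and
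\[
\|x(s_k)-x^\flat(s_k)\|\le j+\|x(s_k)-x_k(s_k)\|=j+o(1),
\]
a contradiction.

By \eqref{eq:level}, for large $t$ the premises of (P2) hold with $j=\Lambda(t)$, which ranges over a finite set. The selection rule then gives $\|\hat B(t)\|_2\le\|B\|_2+\eps(t)$. Consequently,
\[
\|\hat B(t)-B\|_2^2\le(\|B\|_2+\eps(t))^2-2\langle\hat B(t),B\rangle_{\LL_2}+\|B\|_2^2\to0.
\]
\finproof

\subsection{Proof of Proposition~\ref{prop:old}}

Consider a test sequence of level $j$. Almost everywhere,
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|x_k-x\|^2\le-\alpha\|x_k-x\|^2+\delta_k\|x_k-x\|.
\]
Thus, for $s\in[t_k-T_k,t_k]$,
\[
\|x_k(s)-x(s)\|\le e^{-\alpha(s-t_k+T_k)}\big(j+\sup\|x-x^\flat\|\big)+\delta_k/\alpha.
\]
This tends to zero uniformly on $[t_k-R,t_k]$ for each $R$, which proves detectability.

Now fix $h\in(0,1]$ and let $Q_k=[t_k-T_0-1,t_k-1]$. Since $\phi_1$ is Lipschitz and $\delta_k\to0$, we have $(B_k-B)\int_a^{a+h}g\dd s\to0$ uniformly for $a\in Q_k$. If $\omega$ is the modulus of continuity of $g$, it follows that
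\[
\limsup_k\ \sup_{Q_k}\|(B_k-B)g\|\le(j+\|B\|_2)\,\omega(h).
\]
Letting $h\to0$ shows that the left-hand side is zero. By \eqref{eq:pe},
\[
\kappa\|(B_k-B)P\|_2^2\le\int_{Q_k}\|(B_k-B)g\|^2\dd s\to0.
\]
The range of $P$ is dense and $(B_k)$ is bounded in $\LL_2(Z,Y)$, so $B_k\rightharpoonup B$.
\finproof

\subsection{Proof of Theorem~\ref{th:id}}

Under the hypotheses of (i), equation \eqref{eq:closed} shows that $\one_Vz$ and $\one_Vz'$ solve the same globally Lipschitz equation in $L^2(V)$. They agree at one time, hence on $J$.

For (ii), we prove the following propagation property for measurable sets $E\subset D$.
\begin{quote}
If $\one_Ez=\one_Ez'$ on $J_0$, then $\one_EW=\one_EW'$. Moreover, for each $t\in J_0$, $z(t,r)=z'(t,r)$ for almost every $r$ such that $\int_E|w(\rho,r)|^2\dd\rho>0$.
\end{quote}
Applied successively to $E=V_0,V_1,\dots$, it gives $\one_VW=\one_VW'$ and $\one_Vz=\one_Vz'$ on $J_0$. Item (i) extends the last equality to $J$.

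Assume then that $\one_Ez=\one_Ez'$ on $J_0$. For $k\ge1$ and $t\in J_0$, define on $E\times D$
\[
F_k(t)(\rho,r)=w(\rho,r)\,\sigma^{(k)}(z(t,r))-w'(\rho,r)\,\sigma^{(k)}(z'(t,r)).
\]

\subsubsection{Proof that $F_1=0$}

By \eqref{eq:nf}, $z$ and $z'$ have one-sided derivatives in $Z$ at each $t\in J_0$, and
\begin{equation}\label{eq:jump}
\dot z(t^+)-\dot z(t^-)=\dot z'(t^+)-\dot z'(t^-)=\Delta u(t).
\end{equation}
We need a chain rule. For $f\in C^1(\R)$,
\[
\frac{f(z(t+h))-f(z(t))}{h}=\Big(\int_0^1f^{(1)}\big((1-a)z(t)+az(t+h)\big)\dd a\Big)\frac{z(t+h)-z(t)}{h}.
\]
As $h\to0^\pm$, the first factor tends to $f^{(1)}(z(t))$ in measure, as one sees along almost everywhere convergent subsequences. The second factor converges in $Z$. Hence $f(z(\cdot))$ has the one-sided derivatives $f^{(1)}(z(t))\dot z(t^\pm)$ for convergence in measure. If $f^{(1)}$ is bounded, these are derivatives in $Z$, by dominated convergence. The same holds for $z'$.

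Subtracting the two equations on $E$ gives $\one_E(WS(z)-W'S(z'))=0$ almost everywhere on $J_0$, hence everywhere by continuity. Take the right and left derivatives of this identity and subtract them. By \eqref{eq:jump},
\[
N(t)\Delta u(t)=0,\qquad\text{where } N(t)=\one_E\big(W\sigma^{(1)}(z(t))-W'\sigma^{(1)}(z'(t))\big).
\]
The operators $N(t)$ are uniformly bounded and strongly continuous in $t$. Given $t\in J_0$ and $v\in Z$, roughness provides $t_i\to t$ and $\lambda_i\in\R$ such that $\lambda_i\Delta u(t_i)\to v$. Thus
\[
N(t)v=\lim_iN(t_i)\lambda_i\Delta u(t_i)=0.
\]
Since $N(t)$ is the integral operator with kernel $F_1(t)$, we get $F_1(t)=0$ almost everywhere.

\subsubsection{Proof that $F_k=0$ for all $k$}

We work with convergence in measure on the finite measure space $E\times D$, so that no integrability is required. Products are continuous for this convergence, and each $F_k$ is continuous in $t$.

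Suppose that $F_k(t)=0$ for all $t\in J_0$. Subtracting its one-sided derivatives and using \eqref{eq:jump}, we obtain, for each $t\in J_0$,
\[
F_{k+1}(t)(\rho,r)\,\Delta u(t)(r)=0\quad\text{almost everywhere}.
\]
Given $t$, choose $t_i\to t$ and $\lambda_i$ such that $\lambda_i\Delta u(t_i)$ tends in $Z$ to the constant function $1$. Passing to the limit gives $F_{k+1}(t)=0$.

\subsubsection{Proof of the propagation property}

Fix $t\in J_0$. For almost every $(\rho,r)\in E\times D$, all the numbers $F_k(t)(\rho,r)$ vanish. By analyticity,
\begin{equation}\label{eq:shift}
w(\rho,r)\,\sigma^{(1)}(z(t,r)+s)=w'(\rho,r)\,\sigma^{(1)}(z'(t,r)+s),\qquad\forall s\in\R.
\end{equation}
Assumption~\ref{ass:sig} gives $0<\int_\R\sigma^{(1)}<+\infty$. Integrating \eqref{eq:shift} in $s$ therefore yields $w(\rho,r)=w'(\rho,r)$. Where this value is nonzero, \eqref{eq:shift} says that $\sigma^{(1)}$ is invariant under translation by $z(t,r)-z'(t,r)$. A nonzero integrable function has no nonzero period, so $z(t,r)=z'(t,r)$. Fubini's theorem completes the proof.
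\finproof

\subsection{Proof of Theorem~\ref{th:nf}}

We show that test sequences accumulate on pairs of exact solutions with the same measured activity, and that such pairs agree on $V$.

\subsubsection{Limits of test sequences}

For an input $u$ on $\R$ that is bounded, or periodic and locally integrable, set
\[
z^u(t)=\int_0^\infty e^{-a/\tau}u(t-a)\dd a.
\]
Let $M=\sup_{z\in Z}\|S(z)\|$. For a compact set $\KK\subset\LL_2(Z)$, let $K(\KK)$ be the closure in $Z$ of
\[
\Big\{\int_0^\infty e^{-a/\tau}G\gamma(a)\dd a:\ G\in\KK,\ \gamma:\R_+\to Z\text{ measurable},\ \sup\|\gamma\|\le M\Big\}.
\]
This set is compact. Indeed, $\KK$ has arbitrarily fine finite nets of compact operators, so $\{Gv:G\in\KK,\|v\|\le M\}$ is relatively compact. So is the union of its images under $e^{-a/\tau}$, $0\le a\le R$. The integrals over $[0,R]$ lie in $R$ times the closed convex hull of that union, which is compact. The integrals over $[R,\infty)$ tend to zero uniformly as $R\to\infty$.

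\begin{lemma}\label{lem:limit}
Let $u$ be bounded and let $(x_k,C_k,B_k)$ be a test sequence of level $j$ such that $u(t_k+\cdot)\to\bar u$ in $L^1_{\rm loc}(\R,Z)$. Along a subsequence,
\[
C_k\to C'\in\CC_j,\qquad B_k\rightharpoonup B',\qquad z(t_k+\cdot)\to\bar z=(\bar x,\bar y),\qquad x_k(t_k+\cdot)\to x',
\]
the last two limits being locally uniform on $(-\infty,0]$. The functions $\bar z$ and $z'=(x',\bar y)$ are bounded solutions of \eqref{eq:nf} on $(-\infty,0]$, with input $\bar u$ and operators $W$ and $W'=(C',B')$ respectively. Moreover, for $s\le0$,
\begin{equation}\label{eq:inK}
\bar z(s)-z^{\bar u}(s)\in K(\{W\}),\qquad x'(s)-\one_{D_1}z^{\bar u}(s)\in K(\CC_j).
\end{equation}
\end{lemma}

\noindent\emph{Proof.}
The first two limits follow from the compactness of $\CC_j$ and the weak compactness of balls. We have $\dot x_k=-x_k/\tau+C_kS(x_k,y)+u_1+d_k$ with $\|d_k\|\le\delta_k$, and $\|x_k\|\le j$. So the $x_k$ are uniformly Lipschitz. For fixed $s\le0$ and large $k$,
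\begin{align*}
x_k(t_k+s)={}&e^{-(s+T_k)/\tau}x_k(t_k-T_k)\\
&+\int_0^{s+T_k}e^{-a/\tau}\big(u_1+C_kS(x_k,y)+d_k\big)(t_k+s-a)\dd a.
\end{align*}
The initial term and the contribution of $d_k$ tend to zero. The contribution of $u_1$ tends to $\one_{D_1}z^{\bar u}(s)$, and that of $C_k$ lies in $K(\CC_j)$. The same formula for $z$, started at time $0$, shows that the distance from $z(t_k+s)$ to $z^{\bar u}(s)+K(\{W\})$ tends to zero. Since $z$ is also Lipschitz, the Arzel\`a--Ascoli theorem gives the last two limits, together with \eqref{eq:inK}.

Passing to the limit in the integral equations, we find that $\bar z$ solves \eqref{eq:nf} for $W$, and that $z'$ satisfies the hidden equation for $C'$. For $a\le b\le0$ with $b-a\le1$, and large $k$,
\[
\Big\|B_k\int_{t_k+a}^{t_k+b}S(x_k,y)\dd s-B\int_{t_k+a}^{t_k+b}S(z)\dd s\Big\|\le\delta_k.
\]
Both integrals converge strongly, and $B_k$ is bounded and converges weakly. Hence $B'\int_a^bS(z')\dd s=B\int_a^bS(\bar z)\dd s$, and so $B'S(z')=BS(\bar z)$. Thus $z'$ also satisfies the measured equation for $B'$.
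\finproof

\subsubsection{Construction of $\GG$}

Write $\WW=\bigcup_j\WW_j$ with $\WW_j$ compact and increasing. Let $\mathcal B_j$ be the closed ball of radius $j$ of $\LL_2(Z,Y)$, with the weak topology. The space
\[
\Theta_j=\WW_j\times K(\WW_j)\times\CC_j\times K(\CC_j)\times\mathcal B_j
\]
is compact and metrizable. Let $\theta=(W,\zeta,C',\xi,B')\in\Theta_j$, with $W=(C,B)$, and let $u\in L^1((0,L),Z)$ be extended periodically. On $[0,L]$, let $z=(x,y)$ solve \eqref{eq:nf} with $z(0)=z^u(0)+\zeta$, and let $x'$ solve
\begin{equation}\label{eq:xprime}
\dot x'=-x'/\tau+C'S(x',y)+u_1,\qquad x'(0)=\one_{D_1}z^u(0)+\xi.
\end{equation}
Say that $u$ \emph{separates} $\theta$ if
\[
\int_0^t\big\langle B'S(x',y)-BS(z),v\big\rangle\dd s\ne0\quad\text{for some }t\in[0,L]\text{ and }v\in Y.
\]
Thus $u$ fails to separate $\theta$ exactly when $(x',y)$ solves \eqref{eq:nf} for $W'=(C',B')$.

By Gr\"onwall's lemma, $(z,x')$ depends continuously on $(u,\theta)$ in the uniform norm. For fixed $t$ and $v$, the integral above is therefore continuous on $L^1\times\Theta_j$. Hence separation is an open condition on $(u,\theta)$.

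Call $\theta$ \emph{trivial} if $\one_VW'=\one_VW$ and $\one_{V\cap D_1}(\xi-\zeta)=0$, where $V$ is the visible set of $W$. No input separates a trivial $\theta$. Indeed, by Theorem~\ref{th:id}(i), the solution for $W'$ starting from $(x'(0),y(0))$ has measured part $y$; its hidden part then solves \eqref{eq:xprime}, and so equals $x'$. Conversely, by Theorem~\ref{th:id}(ii), an input that is rough on a subinterval of $(0,L)$ separates every nontrivial $\theta$.

The nontrivial elements of $\Theta_j$ are thus exactly those separated by one fixed probe. They form an open set, hence a countable union of compact sets $\Theta_{j,i}$. Let $\mathcal O_{j,i}$ be the set of inputs that separate every element of $\Theta_{j,i}$. By compactness, $\mathcal O_{j,i}$ is open in $L^1$, so $\mathcal O_{j,i}\cap\UU_L$ is open in $\UU_L$.

It is also dense in $\UU_L$. Let $u\in\UU_L$ and let $p$ be a probe of period $L$ and amplitude $c$. Then $u+p$ is rough on $(0,L_0)$, so it belongs to $\mathcal O_{j,i}$. The mollifications $p_h$ of $p$ converge to $p$ in $L^1$, so $u+p_h\in\mathcal O_{j,i}$ for small $h$. By Example~\ref{ex:probe}, $\|p_h\|_{\UU_L}\le3c$, and $c$ is arbitrary.

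By Baire's theorem, $\GG=\UU_L\cap\bigcap_{j,i}\mathcal O_{j,i}$ is a dense $G_\delta$ subset of $\UU_L$. Each of its members separates all nontrivial elements of all the $\Theta_j$.

\subsubsection{Proof of items (i)--(iii)}

Consider a test sequence. After extraction, $u(t_k+\cdot)$ converges in $L^1_{\rm loc}$ to an input $\bar u$. Indeed, the contribution of $e$ vanishes, translation is continuous in $L^1$, and the Arzel\`a--Ascoli theorem applies to $v$. For some $s_0\in\R$, we have $\bar u=\bar v+p(\cdot+s_0)$ with $\bar v$ continuous in case (a), and $\bar u=u^\circ(\cdot+s_0)$ in case (b). We claim that the limits given by Lemma~\ref{lem:limit} satisfy
\begin{equation}\label{eq:agree}
\one_VW'=\one_VW,\qquad \one_Vz'=\one_V\bar z\quad\text{on }(-\infty,0].
\end{equation}
In case (a), $\bar u$ is rough on some interval of negative times, and Theorem~\ref{th:id}(ii) applies. In case (b), choose $s_1\le-L$ with $s_0+s_1\in L\mathbb Z$. Then $\bar u(s_1+\cdot)=u^\circ$ and $z^{\bar u}(s_1)=z^{u^\circ}(0)$. By \eqref{eq:inK},
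\[
\theta=\big(W,\ \bar z(s_1)-z^{u^\circ}(0),\ C',\ x'(s_1)-\one_{D_1}z^{u^\circ}(0),\ B'\big)
\]
belongs to some $\Theta_j$. By Lemma~\ref{lem:limit}, $u^\circ$ does not separate it. So $\theta$ is trivial, and \eqref{eq:agree} follows from Theorem~\ref{th:id}(i).

Since $D_2\subset V$, \eqref{eq:agree} includes $B'=B$. The argument applies to every subsequence, so every test sequence satisfies
\[
\one_V(x_k(t_k)-x(t_k))\to0,\qquad \|\one_V(C_k-C)\|_2\to0,\qquad B_k\rightharpoonup B.
\]
Together with \eqref{eq:istest}, this proves (i). If $I$ has measure zero, it says that the solution is detectable and informative, and Theorem~\ref{th:main} gives (ii).

In the situation of (iii), $C_k=C$, so the solution is informative and $W'=W$. By \eqref{eq:agree}, both $\eta=z'-\bar z$ and $S(z')-S(\bar z)$ vanish outside $I$. Therefore
\begin{align*}
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\langle\tau\eta,\eta\rangle
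&=-\|\eta\|^2+\big\langle\one_I\tau W\one_I(S(z')-S(\bar z)),\eta\big\rangle\\
&\le-\big(1-\ell\|\one_I\tau W\one_I\|\big)\|\eta\|^2.
\end{align*}
By \eqref{eq:small}, there is $\beta>0$ such that $\langle\tau\eta(0),\eta(0)\rangle\le e^{\beta s}\langle\tau\eta(s),\eta(s)\rangle$ for all $s\le0$. Since $\eta$ is bounded, letting $s\to-\infty$ gives $\eta(0)=0$. Hence the solution is detectable, and Theorem~\ref{th:main} applies again.
\finproof

\section{Examples and reduction to a finite search}

\subsection{A bistable hidden population}

Let $D_1$ and $D_2$ have measure one. Take $\tau=1$, $\sigma=\tanh$, $w_{11}=4$, $w_{21}=1$, $w_{12}=w_{22}=0$, and $u=p$ with $c\le1$. Suppose that $x(0)\ge1$. As long as $\int_{D_1}\tanh x\ge\frac12$, we have $\dot x\ge-x+1$, hence $x\ge1$ and $\int_{D_1}\tanh x\ge\tanh1>\frac12$. So $x\ge1$ at all times. By symmetry, the set $\{x\le-1\}$ is invariant as well.

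The state estimate of \cite{BCA22} is an open-loop copy of the hidden equation. If it starts from $-1$ while $x(0)=1$, its error stays at least $2$, whatever the gains. On the other hand, $V_1=D$, so \eqref{eq:full} holds for the observer \eqref{eq:obs}, with any prior containing $C$. The coupling from $x$ to $y$ has rank one in this example.

Likewise, $V_1=D$ for the Gaussian kernels simulated in \cite{BCA22}. The hidden self-coupling, which is known and equal to $0.1$ there, may thus be unknown and of any size.

\subsection{Finite search}

For neural fields with bounded input and exact measurements, the search over paths can be replaced by a finite bank of simulations, in the spirit of supervisory observers \cite{CNPK15}. Take
\[
\eps(t)=(1+t)^{-1},\qquad T(t)=\min\big\{t/2,\sqrt{\log(1+t)}\big\},\qquad a=t-T(t).
\]
For each $i$, choose a finite $(1+t)^{-2}$-net of $\CC_i\times K(\CC_i)$. For each point $(C',\xi)$ of this net, solve on $J_t$
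\[
\dot x'=-x'/\tau+C'S(x',y)+u_1,\qquad x'(a)=\xi+\int_0^ae^{-(a-s)/\tau}u_1(s)\dd s.
\]

\begin{proposition}
With exact measurements and these choices, Theorem~\ref{th:nf} remains true if $\FF(t,j)$ is restricted to the candidates whose pair $(x',C')$ comes from one of the nets of index $i\le j$.
\end{proposition}

\noindent\emph{Proof.}
The restricted sets increase with $j$ and satisfy (P1). By Section~\ref{sec:proofmain}, it remains to check (P2). Under its premises,
\[
x(a)-\int_0^ae^{-(a-s)/\tau}u_1(s)\dd s\in e^{-a/\tau}x(0)+K(\CC_j),\qquad a\ge t/2.
\]
Hence some point of the $j$-th net gives $\|C'-C\|_2+\|x'(a)-x(a)\|=O(t^{-2})$. By Gr\"onwall's lemma, for a constant $c_j$,
\[
\sup_{J_t}\|x'-x\|=O\big(t^{-2}e^{c_jT(t)}\big)=o(\eps(t)).
\]
For large $t$, the candidate $(x',C',B)$ then has level $j$ and defect at most $j\ell\sup_{J_t}\|x'-x\|\le\eps(t)$.
\finproof

For each simulated pair $(x',C')$, the admissible $B'$ form a closed convex set. Minimizing $\|B'\|_2$ over $\FF(t,j)$ thus reduces to finitely many convex problems, although their number may be very large.

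\section{Conclusion}

Knowledge and strong dissipativity of the hidden dynamics are not needed for online estimation of Hilbert-Schmidt operators. For neural fields with analytic sigmoids, driven by a generic periodic input or by a small probe acting on all sites, and with hidden kernels in a known $\sigma$-compact class, the only obstruction is the presence of sites with no synaptic path to the measured population. We have not obtained convergence rates or bounds under persistent noise, and we have not treated delays or inputs confined to the measured population. It also remains to be seen whether a recursive observer as simple as that of \cite{BCA22} can achieve the same conclusions.

\end{document}
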